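# A One-Step Proof of Population Consistency under Non-Monotone MAR Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

A method that generates complete data from incomplete data should at least have the right target. The main theorem of Kremling, Näf and Lederer (2026) gives this guarantee for values Missing at Random (MAR): under a positivity condition, the true distribution is the unique minimizer of the Kullback–Leibler (KL) divergence on the observed coordinates, averaged over missingness patterns. Earlier proofs convert this objective into an auxiliary divergence or likelihood, which is then analyzed separately. We show that no conversion is needed. After adding the constant one, written as a sum of pattern probabilities, the true distribution minimizes every integrand at every point. Minimality and uniqueness then follow together from the sign of one derivative. The proof cites no result on missing data or on divergences, and it also covers distributions without a density.

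## 1 Introduction

When values are missing, each pattern of missingness reveals only a reweighted marginal of the data distribution. In the non-monotone case, these marginals overlap without being nested. Fitting one distribution to all of them thus looks like a coupled problem, in which improving the fit to one pattern may harm the fit to another.

Under the MAR condition of Rubin (1976), the best compromise in the KL sense is nevertheless the truth. This is Proposition 1 of Kremling et al. (2026), the identification theorem on which their sampler FLOWGEM rests. Their proof reduces the claim to two propositions of Chérief-Abdellatif and Näf (2026), one for minimality and one for uniqueness.

This paper gives a direct proof, based on the observation that the coupling between patterns disappears when a constant is added to the objective. The contributions are the following:

- We prove the theorem by a single pointwise minimization, for arbitrary patterns and arbitrary competing distributions.
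- We prove the necessity of positivity, which Kremling et al. state without giving the construction.
- We show by an example on which set the MAR condition has to hold.

The last two points are complements and are not used in the main proof.

Section 2 fixes notation and reviews earlier proofs. Section 3 states the results and explains the argument, Section 4 gives two examples, and Section 5 concludes. Technical details and complete proofs are in the Appendix.

## 2 Background

We keep the notation of Kremling et al. (2026). The complete observation $X$ has distribution $\mathbb P_X$ on a Borel sample space $\mathcal X\subseteq\mathbb R^d$, for instance $\mathbb R^d$ itself. The pattern $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing, so $M=0$ is a complete case. Put $\alpha_m=\mathbb P(M=m)$. All sums over $m$ run over $\mathcal M=\{m:\alpha_m>0\}$.

The observed part of $x$ is $x^{(m)}=(x_j: m_j=0)\in\mathbb R^{d_m}$. For a distribution $P$, the corresponding marginal is $P^{(m)}$. The distribution of $X^{(m)}$ given $M=m$ is $\mathbb P^{(m)}_{X\mid M=m}$.

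The mechanism is MAR if the probability of each pattern depends only on the values that this pattern reveals. That is, there are Borel functions $g_m:\mathbb R^{d_m}\to[0,1]$ with

$$
\mathbb P(M=m\mid X=x)=g_m(x^{(m)}),\qquad m\in\mathcal M,\ x\in\mathcal X. \tag{1}
$$

Appendix A.1 shows that the proof also applies when (1) holds only almost everywhere.

### 2.1 The pattern-averaged KL divergence

For a distribution $P$ on $\mathcal X$, the objective is

$$
\mathcal F[P]=\mathbb E_{M\sim\mathbb P_M}\Big[\mathrm{KL}\big(\mathbb P^{(M)}_{X\mid M}\,\|\,P^{(M)}\big)\Big]
=\sum_m\int\alpha_m\pi_m^{(m)}\log\frac{\pi_m^{(m)}}{p^{(m)}}. \tag{2}
$$

Here $\pi_m^{(m)}$, $\pi^{(m)}$ and $p^{(m)}$ denote densities of $\mathbb P^{(m)}_{X\mid M=m}$, $\mathbb P_X^{(m)}$ and $P^{(m)}$, and we write $\pi=\pi^{(0)}$ and $p=p^{(0)}$. As usual, $0\log(0/v)=0$ for $v\ge0$, and $a\log(a/0)=\infty$ for $a>0$.

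In Kremling et al., densities and integrals refer to Lebesgue measure. If $P$ or $\mathbb P_X$ has no Lebesgue density, they refer instead to $\mathbb P_X^{(m)}+P^{(m)}$. The KL divergence does not depend on this choice, and neither does the proof.

### 2.2 Earlier proofs

Kremling et al. (2026) split the logarithm in (2) and discard a term that does not depend on $P$. What remains is the adapted divergence

$$
\widetilde{\mathrm{KL}}(\mathbb P_X\,\|\,P)=\sum_m\int g_m\pi^{(m)}\log\frac{\pi^{(m)}}{p^{(m)}},
$$

whose summands can be negative. They then invoke Proposition 3.1 of Chérief-Abdellatif and Näf (2026) to see that the sum is nonnegative, and Proposition 3.2 to see that it vanishes only at $\mathbb P_X$.

The shortest earlier route we know is the classical one through ignorability, used recently by Hoang et al. (2026, Lemma 1 and Theorem 1). It passes each candidate $P$ through the true mechanism to construct a joint law of pattern and observed values. It then factorizes that law, drops the factor belonging to the mechanism, and identifies the maximizers of the resulting likelihood. Finally, it returns from the observed-data law to $P$.

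The proof below has no splitting step, no auxiliary divergence or law, and no separate result for uniqueness. It also does not call on Jensen's or Gibbs' inequality. This comparison rests on the proof in Kremling et al. and on the statements and outlines in the main texts of the other papers, not on their appendices.

### 2.3 Further related literature

The ingredients are classical, and only their arrangement is claimed here. The scalar minimization we use is equivalent to $\log t\le t-1$. As Näf et al. (2024, Appendix B.3) explain, this inequality already underlies the parametric consistency proof of Takai and Kano (2013).

On finite spaces, Gill et al. (1997) read the first-order condition of the likelihood problem as saying that certain pattern probabilities sum to one. This is the idea closest to ours: we use the known probabilities as multipliers that certify optimality. Zou et al. (2026) characterize nonparametric maximizers by the same condition and show that it can hold at the truth without MAR; see also Zou and Näf (2026, Section 2.2).

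## 3 Decoupling the patterns

The following is Proposition 1 of Kremling et al. (2026).

**Proposition 1** (Population consistency). *Under MAR, $\mathbb P_X$ minimizes $\mathcal F$ over all distributions on $\mathcal X$. If, in addition, $\mathbb P(M=0\mid X=x)>0$ for $\mathbb P_X$-almost all $x$, it is the only minimizer.*

When $\mathbb P_X$ has a density, positivity Lebesgue-almost everywhere implies the condition above. No uniform lower bound, moment condition or finite entropy is required, and the pattern with all values missing is allowed.

On its own, the $m$-th term of (2) prefers the reweighted density $\pi_m^{(m)}$ to the true marginal $\pi^{(m)}$. To correct this, we charge it the linear cost $\int g_mp^{(m)}$. By (1), these costs total at most one for every $P$, and exactly one for $\mathbb P_X$. As a function of the number $v=p^{(m)}(x^{(m)})$, the $m$-th integrand becomes

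$$
\ell_m(v)=\alpha_m\pi_m^{(m)}\log\frac{\pi_m^{(m)}}{v}+g_mv,\qquad v\ge0, \tag{3}
$$

where the argument $x^{(m)}$ is suppressed. Its derivative is $g_m(1-\pi^{(m)}/v)$, so its minimum lies at the true marginal, for every pattern and at every point. No compromise between patterns is left to make, and the complete pattern alone gives uniqueness. Appendix A.2 writes this out.

The positivity condition cannot be weakened for continuous data.

**Proposition 2** (Necessity of positivity). *Assume that MAR holds and that $\mathbb P_X$ has a Lebesgue density. If $\mathbb P(M=0\mid X=x)=0$ on a set of positive $\mathbb P_X$-probability, then $\mathcal F$ has a second minimizer, which also has a density.*

This is proved in Appendix A.2 as well.

## 4 Examples

### 4.1 A non-monotone mechanism

The simulation study of Kremling et al. (2026) uses the patterns $(0,0,0)$, $(0,1,0)$ and $(1,0,0)$ on $[0,1]^3$. For a candidate $P$ and $Y\sim P$, the constant that we add is

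$$
1=\mathbb E\Big[\frac{Y_1+Y_2}{3}\Big]+\mathbb E\Big[\frac{2-Y_1}{3}\Big]+\mathbb E\Big[\frac{1-Y_2}{3}\Big].
$$

Each term involves only coordinates revealed by its pattern, so it can be absorbed into that pattern's integral.

The particles of FLOWGEM may leave the cube. Clipping each coordinate to $[0,1]$ extends the mechanism to a MAR mechanism on $\mathbb R^3$, and positivity still holds $\mathbb P_X$-almost surely. Proposition 1 therefore gives uniqueness among all distributions on $\mathbb R^3$.

### 4.2 MAR on the support only

Condition (1) must hold wherever competitors may put mass. The issue is akin to the distinction between two versions of coarsening at random in Jaeger (2005).

Let $\mathbb P_X$ be uniform on $[0,1)^2\cup[1,2)^2$, and let every case be complete with probability $1/4$. Otherwise, reveal only $X_1$ on the first square and only $X_2$ on the second. On the two squares, (1) holds with

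$$
g_{(0,0)}=\tfrac14,\qquad g_{(0,1)}(x_1)=\tfrac34\,\mathbf 1\{x_1<1\},\qquad g_{(1,0)}(x_2)=\tfrac34\,\mathbf 1\{x_2\ge1\}.
$$

On the third square $[0,1)\times[1,2)$, these functions sum to $7/4$. If $P$ is the equal mixture of $\mathbb P_X$ and the uniform distribution on that square, then

$$
\mathcal F[P]-\mathcal F[\mathbb P_X]=\Big(\tfrac14\log2+\tfrac34\log\tfrac43\Big)-\tfrac34\log2=\tfrac14\log\tfrac{16}{27}<0.
$$

The theorem would thus be false if MAR were assumed only $\mathbb P_X$-almost surely while competitors ranged over all densities on $\mathbb R^d$.

## 5 Conclusion

Population consistency under non-monotone MAR reduces to minimizing the scalar function (3). Without missing values, Proposition 1 is Gibbs' inequality with its equality case, and our argument becomes the textbook proof of that inequality. Arbitrary MAR missingness adds only the two relations in (4) below. The result concerns the target of FLOWGEM. The estimation of its velocity field and the convergence of its particles are separate questions, which we have not addressed.

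## A Appendix

### A.1 Additional details

**Null sets.** To compare $P$ with $\mathbb P_X$, the proof of Proposition 1 uses (1) only $(\mathbb P_X+P)$-almost everywhere. It therefore applies unchanged when (1) holds Lebesgue-almost everywhere on $\mathcal X$ and both distributions have densities, as they do in Kremling et al. (2026). It also applies when (1) holds $\mathbb P_X$-almost surely and $P\ll\mathbb P_X$.

**Singular competitors.** This paragraph and Proposition 2 use the Lebesgue differentiation theorem: the averages of a bounded measurable function on $\mathbb R^k$ over shrinking cubes centered at $y$ converge to its value at $y$, for Lebesgue-almost every $y$.

Suppose that $\mathbb P_X$ has a density and that (1) holds only Lebesgue-almost everywhere on $\mathbb R^d$. Let $g_{m,n}(y)$ be the average of $g_m$ over the cube of side $1/n$ centered at $y$. Averaging (1) over cubes in $\mathbb R^d$ gives $\sum_m g_{m,n}(x^{(m)})\le1$ for every $x$. The functions $\liminf_n g_{m,n}$ satisfy the same bound everywhere and equal $g_m$ almost everywhere. With these in place of $g_m$, positivity is preserved and (4) below holds for every $P$. Singular competitors are thus covered in this case too.

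### A.2 Proofs

**Proof of Proposition 1.** Fix $P$. By (1),

$$
\alpha_m\pi_m^{(m)}=g_m\pi^{(m)}
\qquad\text{and}\qquad
\sum_m\int g_mp^{(m)}=\int\sum_m g_m(x^{(m)})\,\mathrm dP(x)\le1. \tag{4}
$$

The first relation is Bayes' rule, and we choose the version of $\pi_m^{(m)}$ for which it holds everywhere. Integrating it and summing over $m$ shows that the second is an equality for $P=\mathbb P_X$.

At each point $x^{(m)}$, the function $\ell_m$ in (3) satisfies $\ell_m(0)=\ell_m(0+)$ and

$$
\ell_m'(v)=g_m\Big(1-\frac{\pi^{(m)}}{v}\Big),\qquad v>0.
$$

So $v=\pi^{(m)}$ minimizes $\ell_m$, uniquely wherever $g_m>0$. The minimum value $\big(g_m\log(g_m/\alpha_m)+g_m\big)\pi^{(m)}$ is integrable because $0\le g_m\le1$. Hence

$$
\mathcal F[P]+1\;\ge\;\sum_m\int\ell_m(p^{(m)})\;\ge\;\sum_m\int\ell_m(\pi^{(m)})\;=\;\mathcal F[\mathbb P_X]+1 .
$$

Under positivity, the sum includes $m=0$, so $\mathcal F[P]=\mathcal F[\mathbb P_X]$ forces $p=\pi$ almost everywhere on $\{g_0>0\}$. This set has probability one under $\mathbb P_X$, and therefore also under $P$. Thus $P=\mathbb P_X$. $\square$

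**Proof of Proposition 2.** Write $|\cdot|$ for Lebesgue measure. Choose $c>0$ such that $A=\{x\in\mathcal X: g_0(x)=0,\ \pi(x)\ge c\}$ has $|A|>0$, where $g_0=0$ if $0\notin\mathcal M$. The differentiation theorem, applied to $\mathbf 1_A$, gives a half-open cube $C$ with $|C\setminus A|<2^{-d}|C|$.

Split $C$ into $2^d$ disjoint cubes $C_0+hs$, $s\in\{0,1\}^d$, of side $h$. The set

$$
B=\{x\in C_0:\ x+hs\in A\text{ for all }s\in\{0,1\}^d\}
$$

has $|B|\ge|C_0|-|C\setminus A|>0$. Define

$$
p=\pi+c\sum_{s\in\{0,1\}^d}(-1)^{s_1+\dots+s_d}\,\mathbf 1_{B+hs}.
$$

The sets $B+hs$ are disjoint subsets of $A$. Hence $p\ge0$, $p=\pi$ outside $A$, and $p\ne\pi$ on a set of positive measure.

When any coordinate $x_j$ is integrated out, the terms that differ only in $s_j$ cancel. So $p$ is a probability density with $p^{(m)}=\pi^{(m)}$ for all $m\ne0$. The term $m=0$ of (2), if present, is also unchanged, because $\pi_0^{(0)}=g_0\pi/\alpha_0$ vanishes on $A$. Thus $p$ attains the value $\mathcal F[\mathbb P_X]$, which is the minimum by Proposition 1. $\square$
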